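# THE $\mathbf L^2$ ERROR OF A SHIFT-INVARIANT DENSITY ESTIMATE WITHOUT AVERAGING OVER THE GRID ORIGIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An integral formula of Blu and Unser gives the expected squared error of a shift-invariant density estimate, averaged over the origin of the grid. We determine how well it predicts the error at each single origin, for every square-integrable density. Consider the orthogonal projection onto splines of order $L\ge2$, with a step that asymptotically minimizes the formula. As the number of samples grows, the ratio of the true to the predicted error is asymptotically confined between $1-1/\sqrt{2L+1}$ and $1+1/\sqrt{2L+1}$, and both constants are best possible. For the histogram ($L=1$), the upper constant remains valid and sharp, and we locate the lower one to within $0.0004$.

We also bound this ratio for general generators. It has an explicit upper bound at all small steps. At asymptotically optimal steps it stays away from zero, provided that the generators decay exponentially and that the approximation kernel vanishes only at zero frequency.

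## 1. INTRODUCTION

Histograms, spline projections and linear wavelet methods estimate a probability density $p$ from independent samples $x_1,\dots,x_N$ by approximating the empirical measure
$$p_\delta(x)=\frac1N\sum_{i=1}^N\delta(x-x_i)$$
on a grid of step $h$ [1, 2, 3, 4]. The main theorem of Blu and Unser [1] is an exact expression for the mean integrated squared error of such an estimate, *averaged over all origins of the grid*. In practice a single origin is used, and its choice is known to matter [5, 6].

When $p$ has $L$ square-integrable derivatives, $L$ being the approximation order, the origin has no first-order effect [7, 8]. For rougher densities, the link between the true and the averaged error invoked in [1] is additive: the two approximation errors differ by $O(h^r)$ if $p$ is in the Sobolev space $H^r$ with $r>1/2$ [8]. This excludes densities with jumps. It also gives no relative accuracy when $r<L$, because the main term is then itself $o(h^r)$. The estimates of [9, 10] lead to one-sided comparisons with constants that depend on the generator, and sharp constants such as those of [11] concern the worst case over a smoothness class.

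In this paper, we bound the error at *every* origin by multiples of the Blu–Unser expression for the *same* density, assuming only that $p\in\mathbf L^2$. Theorems 1 and 2 give an upper bound at small steps and, under conditions on the generators, a lower bound at optimal steps. Our main result, Theorem 3, gives explicit two-sided bounds for spline projections at optimal steps, with a finite-sample remainder. Theorem 4 shows that its constants cannot be improved, apart from a small gap in the lower constant for the histogram.

## 2. DESCRIPTION

Throughout, $p\in\mathbf L^2(\mathbb R)$ and $\|\cdot\|$ is the $\mathbf L^2$ or $\ell^2$ norm. The generators $\varphi,\tilde\varphi$ are real and nonzero. We assume that the integer shifts of $\varphi$ form a Riesz basis of their closed span, and that $\sum_k|\tilde\varphi(x-k)|$ is bounded. With $\varphi_{h,k}(x)=h^{-1/2}\varphi(x/h-k)$, the estimate is
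$$\mathcal Q_hp_\delta=\sum_{k\in\mathbb Z}\langle p_\delta,\tilde\varphi_{h,k}\rangle\,\varphi_{h,k}.$$
The operator $\mathcal Q_h$ is bounded on $\mathbf L^2$. We denote by $\Delta$ its distance, in operator norm, from the orthogonal projection onto the closed span of the $\varphi_{h,k}$. This number does not depend on $h$.

Writing $f_\tau=f(\cdot-\tau)$, we define the squared bias and the risk at origin $\tau$ by
$$B_f(h,\tau)=\|f_\tau-\mathcal Q_hf_\tau\|^2,\qquad M(h,\tau)=\mathcal E\{\|p_\tau-\mathcal Q_h(p_\delta)_\tau\|^2\}.$$
A bar denotes the average over $\tau\in[0,h]$. Theorem 1 of [1] states that
$$\bar M(h)=\int|\hat p(\omega)|^2E(h\omega)\frac{d\omega}{2\pi}+\frac1N\int(1-|\hat p(\omega)|^2)S(h\omega)\frac{d\omega}{2\pi},\tag{1}$$
where $A(\omega)=\sum_k|\hat\varphi(\omega+2\pi k)|^2$, $S=|\hat{\tilde\varphi}|^2A$ and $E=1-2\,\mathrm{Re}(\hat{\tilde\varphi}^*\hat\varphi)+S$. We call a sequence of steps $h_N$ **tuned** if $\bar M(h_N)/\inf_h\bar M(h)\to1$ as $N\to\infty$.

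For the bias, we use the standard decomposition into fibers [9]. Given $\xi\in[-\pi,\pi]$, let $\omega_k=\xi+2\pi k$ and define vectors of $\ell^2(\mathbb Z)$ by
$$z_k=\widehat{f_\tau}(\omega_k/h),\qquad u_k=\frac{\hat\varphi(\omega_k)}{\sqrt{A(\xi)}},\qquad \tilde u_k=\sqrt{A(\xi)}\,\hat{\tilde\varphi}(\omega_k),\qquad w=u-\tilde u .$$
Then $\mathcal Q_h$ acts on $z$ as $u\tilde u^*$, and the orthogonal projection acts as $uu^*$. Hence $\|w\|\le\Delta$ for almost every $\xi$, and
$$B_f(h,\tau)=\int_{-\pi}^{\pi}z^*Gz\,\frac{d\xi}{2\pi h},\qquad G=I-uu^*+ww^*,\qquad G_{kk}=E(\omega_k).\tag{2}$$
Averaging over $\tau$ removes the off-diagonal terms. Thus $\bar B_f(h)=\int|\hat f(\omega)|^2E(h\omega)\frac{d\omega}{2\pi}$ for every $f\in\mathbf L^2$.

For the variance $V=M-B_p$, independence gives
$$NV(h,\tau)=\frac1h\int\kappa(x/h)p_\tau(x)\,dx-\|\mathcal Q_hp_\tau\|^2,\qquad \kappa(x)=\Big\|\sum_k\tilde\varphi(x-k)\varphi(\cdot-k)\Big\|^2.\tag{3}$$
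The function $\kappa$ is bounded and 1-periodic. Its mean $D^2$ is positive, and equals 1 for an orthogonal projection. Comparing the integral in (3) with its average over $\tau$, we get
$$\Big|\int\kappa(x/h)p_\tau(x)\,dx-D^2\Big|\le\varepsilon_p(h):=\|\kappa\|_\infty\sup_{|t|\le h}\|p-p_t\|_{\mathbf L^1}.\tag{4}$$
Consequently, $NhV(h,\tau)\to D^2$ as $h\to0$, uniformly in $\tau$ and $N$.

## 3. MAIN RESULTS

We begin with a bound that requires no further assumption.

**Theorem 1.** *For all $f\in\mathbf L^2$, $h>0$ and $\tau$,*
$$B_f(h,\tau)\le(2+\Delta^2)\,\bar B_f(h).$$
*For every density $p\in\mathbf L^2$, there is $h_0>0$ such that $M(h,\tau)\le(2+\Delta^2)\bar M(h)$ for all $h\le h_0$, all $\tau$ and all $N$.*

*Proof:* By (2), it suffices to show that $G\le(2+\Delta^2)\Lambda$, where $\Lambda$ is the diagonal of $G$. Since $G$ is bounded and positive semidefinite, we may restrict it to a finite set of indices for which $G_{kk}>0$.

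The matrix $C=\Lambda^{-1/2}G\Lambda^{-1/2}$ is positive semidefinite with unit diagonal. If $y$ is orthogonal to $\Lambda^{-1/2}u$, then, because $G_{kk}\le1+|w_k|^2$,
$$y^*Cy\ge\sum_k|y_k|^2/G_{kk}\ge\sum_k(1-|w_k|^2)|y_k|^2 .$$
Consider the span of the eigenvectors of $C$ with eigenvalue $\mu<1$. It has an orthonormal basis in which all vectors but at most one are orthogonal to $\Lambda^{-1/2}u$. Summing $y^*(I-C)y$ over this basis yields
$$\sum_{\mu<1}(1-\mu)\le1+\sum_k|w_k|^2\le1+\Delta^2.$$
Since $C-I$ has trace zero, no eigenvalue of $C$ exceeds $2+\Delta^2$.

The second claim follows because $V(h,\tau)\le2\bar V(h)$ for small $h$. □

When $\Delta=0$, the matrix $G$ is, up to phases, a weighted graph Laplacian, and the constant 2 is the classical bound on its normalized spectrum [12].

No reverse inequality holds at arbitrary steps, since $p$ may belong to the approximation space. It does hold at the steps that (1) recommends.

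**Theorem 2.** *Assume that $\varphi$ and $\tilde\varphi$ are bounded and decay exponentially, and that $E$ vanishes at $0$ and nowhere else. There is $c_0>0$, depending only on $(\varphi,\tilde\varphi)$, with the following property. For every density $p\in\mathbf L^2$ and every tuned sequence, $h_N\to0$ and, for all large $N$,*
$$c_0\,\bar M(h_N)\le M(h_N,\tau)\le(2+\Delta^2)\,\bar M(h_N)\qquad\text{for all }\tau.$$

*Proof:* The kernel $E$ is real-analytic and tends to 1 at infinity. Thus $E(\omega)\asymp\min(1,|\omega|^\nu)$ for some $\nu>0$. It follows that $\inf_h\bar M\to0$ and that $\bar B_p(h)$ can tend to zero only if $h$ does. So $h_N\to0$, and Theorem 1 gives the upper bound.

Let $K=2+\Delta^2$ and $\epsilon=1/(100K)$. Choose $\Omega$ such that $|E-1|\le\epsilon$ for $|\omega|\ge\Omega$, and such that $\sum_{|\omega_k|\ge\Omega}|\tilde u_k|^2\le\epsilon^2$ for all $\xi$. The latter is possible by Dini's theorem, since $\|\tilde u\|^2$ is continuous in $\xi$. Next choose $t\in(0,1)$ such that
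$$E(t'\omega)\le\epsilon\min(1,E(\omega))\qquad\text{for }|\omega|\le\Omega,\ 0<t'\le t,$$
and an integer $J\ge\|E\|_\infty/\epsilon$. At most one of the points $t^j|\omega|$ lies in $(t\Omega,\Omega)$. Hence $J^{-1}\sum_{j=1}^JE(t^j\omega)\le1+2\epsilon$ for all $\omega$.

Write $h=h_N$, $m=\bar M(h)$ and $V_0=D^2/(Nh)$. Split $p=p^{\rm lo}+p^{\rm hi}$ at the frequency $\Omega/h$, and set $X=\bar B_{p^{\rm lo}}(h)$ and $Y=\|p^{\rm hi}\|^2$. For large $N$ we have $(1-\epsilon)m\le\bar M(t^jh)$ for every $j$. Averaging over $j$ gives the first of the inequalities
$$(1-\epsilon)m\le\epsilon X+(1+2\epsilon)Y+t^{-J}V_0,\qquad X+(1-\epsilon)Y\le m,$$
and the second follows from $\bar B_p(h)\le m$.

If $V_0\ge\epsilon t^Jm$, then $M(h,\tau)\ge V_0/2\ge\epsilon t^Jm/2$ for large $N$. Otherwise $Y\ge(1-5\epsilon)m$ and $X\le6\epsilon m$. Since $\|\mathcal Q_hp^{\rm hi}_\tau\|\le\epsilon\sqrt Y$, Theorem 1 applied to $p^{\rm lo}$ then gives
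$$\sqrt{B_p(h,\tau)}\ge(1-\epsilon)\sqrt Y-\sqrt{KX}\ge\tfrac12\sqrt m.\qquad\square$$

From now on, $\mathcal Q_h$ is the **orthogonal projection onto the splines of order $L$** (degree $L-1$) with knots in $h\mathbb Z$. It satisfies the hypotheses of Theorem 2. With $n=2L$,
$$E=1-a,\qquad a(\omega)=\frac{\omega^{-n}}{\sum_k(\omega+2\pi k)^{-n}} .$$
The kernel $E$ is analytic with a zero of order $n$ at 0, and $\omega^na(\omega)$ is smooth and periodic. Therefore
$$|\omega E'(\omega)|+|\omega^2E''(\omega)|\le C_LE(\omega).\tag{5}$$
We set
$$\lambda=\frac1{\sqrt{2L+1}},\qquad\lambda'=\begin{cases}\lambda,&L\ge2,\\0.5777,&L=1.\end{cases}$$
For comparison, $\lambda=0.57735\ldots$ when $L=1$.

At an optimal step, the variance balances $h\bar B_p'(h)$. The whole of (1) is then essentially an integral against the kernel
$$W(\omega)=(\omega E(\omega))'.$$
We will compare the off-diagonal part of (2) with this kernel, using the following lemma.

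**Lemma 1.** *Let $0<\xi\le\pi$, $a_k=a(\omega_k)$ and $W_k=W(\omega_k)$. Then $W_k>0$ and*
$$\sum_k\frac{a_k}{a_k+\lambda'W_k}\le1.\tag{6}$$
*If $L=1$, then moreover $\lambda W_k>a_k$ for $k\ne0$, and*
$$\sum_k\frac{a_k}{a_k-\lambda W_k}\ge1\qquad\text{whenever }\lambda W_0<a_0.\tag{7}$$

*Proof for $L\ge2$:* Let $x=\xi/2\pi\in(0,\frac12]$, $\rho_k=x/(x+k)$ and $\alpha=|\rho_{-1}|=x/(1-x)\le1$. Put
$$s=\alpha^n,\qquad R=\sum_{k\ne0,-1}\rho_k^n,\qquad\sigma=s+R,\qquad T=-\sum_{k\ne0}\rho_k^{n+1}.$$
Taken in the order $k=-1,1,-2,2,\dots$, the last series alternates with nonincreasing terms. The function $\sum_{k\ne0,-1}(x+k)^{-4}$ is convex on $[0,1]$ and symmetric about $\frac12$, so it is at most $2\zeta(4)-1<7/6$. Each $|\rho_k|$ increases with $x$, so $R\le2(\pi^4/96-1)$. These three observations give
$$\alpha^{n+1}-\rho_1^{n+1}\le T\le s,\qquad R\le\tfrac76x^n,\qquad R\le0.03.\tag{8}$$

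We have $a_k=\rho_k^n/(1+\sigma)$, and logarithmic differentiation of $a$ yields
$$\tilde W_k:=(1+\sigma)W_k=1+\sigma+(n-1)\rho_k^n-n\frac{1-T}{1+\sigma}\rho_k^{n-1}.$$
Let $\beta=4\rho_1^3$. Since $\rho_1\le\frac13$, we have $n\rho_1^{n-1}\le\beta\le\frac4{27}$. Thus
$$\tilde W_0=\sigma+n\frac{\sigma+T}{1+\sigma},\qquad\tilde W_{-1}\ge1+\sigma+(n-1)s,\qquad\tilde W_k\ge(1+\sigma)(1-\beta)\quad(k\ne0,-1).$$
In particular, all $W_k$ are positive.

Set $y=\lambda^2\tilde W_0$, $y'=s/\tilde W_{-1}$ and $H=(y+y')/\lambda+yy'/\lambda^2$. Subtracting the terms $k=0,-1$ of (6) from 1 leaves
$$\frac y{y+\lambda}-\frac{y'}{y'+\lambda}=\frac{y-y'}{\lambda(1+H)}.$$
The other terms of (6) add up to at most $R/(\lambda(1+\sigma)(1-\beta))$. It therefore suffices to prove
$$(y-y')(1+\sigma)(1-\beta)\ge R(1+H).\tag{9}$$

*Lower bound on $y-y'$.* We have
$$y=\sigma+\frac n{n+1}\,\frac{T-\sigma^2}{1+\sigma},\qquad s-y'\ge\frac{s(\sigma+3s)}{1+\sigma+3s}\ge\frac{\sigma^2}{1+\sigma}.$$
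With $t=\sigma/s\in[1,\frac{13}6]$, the last inequality reads $t+3-t^2\ge t(t+3)R$. It holds because the left side is at least $\frac{17}{36}$ and the right side is at most $0.03\cdot\frac{403}{36}$. Hence $y-y'\ge R+\frac45T/(1+\sigma)$. As $1-\beta\ge\frac{23}{27}$, inequality (9) will follow from
$$\tfrac{92}{135}\,T\ge R\,(H+\beta).\tag{10}$$

*Upper bound on $H+\beta$.* From $y'\le s/(1+ns)$ we get $y'\le\lambda^2$, and also $y'/\lambda\le\sqrt s/(2\lambda\sqrt n)\le0.56\alpha^2$. The number $y$ is a convex combination of $\sigma$ and $(\sigma+T)/(1+\sigma)$. Both are at most $R+\sqrt s$, and $R\le\frac76x^4\le\frac7{96}\alpha^2$, so $y\le1.08\alpha^2$. Finally, $\beta=4\alpha^3/(1+2\alpha)^3\le0.3\alpha^2$. Since $n\ge4$,
$$H+\beta\le(1.08\sqrt{n+1}+1.94)\,\alpha^2\le0.88\,(n+1)\alpha^2.$$

*Lower bound on $T/R$.* By (8),
$$T/R\ge\tfrac67x\big[(1-x)^{-n-1}-(1+x)^{-n-1}\big].$$
The Taylor coefficients of the bracket, divided by $n+1$, are nonnegative and nondecreasing in $n$. The bracket is therefore at least $2(n+1)x(1+7x^2+25x^4)\ge2(n+1)x(1+3x^2)^2$. The function $(1-x)(1+3x^2)$ decreases to $\frac78$ on $[0,\frac12]$, so $T/R\ge\frac{21}{16}(n+1)\alpha^2$. Since $\frac{92}{135}\cdot\frac{21}{16}>0.89$, (10) holds.

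*Proof for $L=1$:* Now let $v=1-\cos\xi\in(0,2]$ and $x=\xi-\sin\xi\in(0,\pi]$. Direct computation gives
$$a_k=\frac{2v}{\omega_k^2},\qquad W_k=\frac{(x+2\pi k)^2+v^2}{\omega_k^2}>0.$$
Put $\gamma=1/\lambda'$ and $y=\sqrt{2\gamma v+v^2}$. The sum in (6) equals
$$\sum_k\frac{2\gamma v}{(x+2\pi k)^2+y^2}=\frac{\gamma v\sinh y}{y(\cosh y-\cos x)}.$$
So we must show that $F\le1-\cos x$, where
$$F=\gamma v\frac{\sinh y}y-\cosh y+1=\sum_{j\ge0}\frac{y^{2j}(2j\gamma v-v^2)}{(2j+2)!}.$$
From $j=3$ on, the terms are positive and consecutive ratios are at most $11\cdot1.42/90$. Using $120(\gamma^2-3)<-0.43$ and $v\le2$, we obtain
$$\begin{aligned}\frac{720F}{v^2}&\le120(\gamma^2-3)+16\gamma^3v+(12\gamma^2-30)v^2-v^4+\frac{v^2(2\gamma+v)^3(6\gamma-v)}{46}\\&\le-0.43+83.14v+15.4v^2+10.4v^3-v^4.\end{aligned}$$
On the other hand, $\sin^2\xi=v(2-v)\le1$, and expanding $\cos(\xi-\sin\xi)$ gives
$$1-\cos x=v+\sum_{j\ge1}(-\sin^2\xi)^j\,\frac{2j-1+v}{(2j)!}.$$
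This series alternates with decreasing terms. Stopping at $j=3$, we find
$$720(1-\cos x)/v^2\ge80v+22v^2+12v^3-v^4+v^5.$$
Since $0.43-3.14v+6.6v^2>0$ for all $v$, (6) follows.

For (7), put instead $\gamma=\sqrt3$ and $y=\sqrt{2\gamma v-v^2}\le\sqrt3$. Then $\lambda W_k-a_k$ has the sign of $(x+2\pi k)^2-y^2$, which is positive for $k\neq0$. If $x<y$, the sum in (7) equals $\gamma v\sin y/(y(\cos x-\cos y))$. It is at least 1 because
$$\gamma v\frac{\sin y}y+\cos y-1=\frac{v^4}{24}+\sum_{j\ge2}\frac{(-y^2)^j(2j\gamma v+v^2)}{(2j+2)!}\ge0,$$
the series again being alternating with decreasing terms. □

We can now state the main result. Note that $\bar M$ has a minimizer for every $N$. Indeed, $\bar M\to\infty$ as $h\to0$, while $h(\bar M(h)-\|p\|^2)\to-1$ as $h\to\infty$, by (11) below and $\int a=2\pi$.

**Theorem 3.** *Let $\mathcal Q_h$ be the orthogonal projection onto the splines of order $L\ge1$, and let $p\in\mathbf L^2$ be any density.*

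*(a) For all $f\in\mathbf L^2$, $h>0$ and $\tau$,*
$$-\lambda'\,\frac{d}{dh}\big(h\bar B_f(h)\big)\le B_f(h,\tau)-\bar B_f(h)\le\lambda\,\frac d{dh}\big(h\bar B_f(h)\big).$$

*(b) For every $N$, every stationary point $h$ of $\bar M$ and every $\tau$,*
$$-\lambda'\Big(\bar M(h)+\frac{\|p\|^2}N\Big)-\frac{\varepsilon_p(h)}{Nh}\le M(h,\tau)-\bar M(h)\le\lambda\Big(\bar M(h)+\frac{\|p\|^2}N\Big)+\frac{\varepsilon_p(h)}{Nh}.$$

*(c) For every tuned sequence, as $N\to\infty$ and uniformly in $\tau$,*
$$1-\lambda'-o(1)\le\frac{M(h_N,\tau)}{\bar M(h_N)}\le1+\lambda+o(1).$$

*Proof:* (a) By (5), we may differentiate under the integral, so $(h\bar B_f)'=\int|\hat f(\omega)|^2W(h\omega)\frac{d\omega}{2\pi}$. Here $w=0$ and $|u_k|^2=a_k$. In view of (2), we must compare
$$q(z)=\sum_ka_k|z_k|^2-|u^*z|^2$$
with $\sum_kW_k|z_k|^2$. Since $a$ and $W$ are even, we may take $\xi>0$. Bounding each off-diagonal term by its modulus, and then using the Cauchy–Schwarz inequality with (6), we get
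$$|q(z)|\le\Big(\sum_k\sqrt{a_k}\,|z_k|\Big)^2-\sum_ka_k|z_k|^2\le\lambda'\sum_kW_k|z_k|^2.$$

Only the upper bound for $L=1$ remains. With $d_k=\lambda W_k-a_k$, it states that $|u^*z|^2+\sum_kd_k|z_k|^2\ge0$. This is clear if $d_0\ge0$. Otherwise, Cauchy–Schwarz gives
$$a_0|z_0|^2=\Big|u^*z-\sum_{k\ne0}u_k^*z_k\Big|^2\le\Big(1+\sum_{k\ne0}\frac{a_k}{d_k}\Big)\Big(|u^*z|^2+\sum_{k\ne0}d_k|z_k|^2\Big),$$
and the first factor on the right is at most $a_0/|d_0|$ by (7).

(b) Since $\|\mathcal Q_hp_\tau\|^2=\|p\|^2-B_p(h,\tau)$, equation (3) gives
$$\Gamma(h):=\bar M(h)+\frac{\|p\|^2}N=\Big(1+\frac1N\Big)\bar B_p(h)+\frac1{Nh}.\tag{11}$$
By (4), $M-\bar M$ differs from $(1+\frac1N)(B_p-\bar B_p)$ by at most $\varepsilon_p(h)/(Nh)$. Moreover, $(h\Gamma)'=(1+\frac1N)(h\bar B_p)'$. Part (a) thus yields, for all $h$ and $\tau$,
$$-\lambda'(\Gamma+h\Gamma')-\frac{\varepsilon_p(h)}{Nh}\le M-\bar M\le\lambda(\Gamma+h\Gamma')+\frac{\varepsilon_p(h)}{Nh}.\tag{12}$$
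At a stationary point, $\Gamma'=0$.

(c) Let $\ell(t)=\log\big(\Gamma(e^t)/\inf\Gamma\big)\ge0$. By (5) and (11), $|\ell''|\le C$ on $\mathbb R$, where $C$ depends only on $L$. Taylor's formula then gives $\ell'^2\le2C\ell$. Along a tuned sequence $\ell(\log h_N)\to0$, so $h_N\Gamma'(h_N)=o(\Gamma(h_N))$.

Also $h_N\to0$ and $1/(Nh)\le\Gamma(h)$. Hence $\varepsilon_p(h_N)/(Nh_N)$ and $\|p\|^2/N$ are both $o(\Gamma(h_N))$. The claim follows from (12). □

For cubic splines, the true risk at a tuned step thus lies asymptotically between $2/3$ and $4/3$ of the prediction (1), whatever the origin and however rough the density in $\mathbf L^2$. Since $\sup_\tau M\ge\bar M$ at every step, a tuned step also minimizes the worst-origin risk up to the asymptotic factor $1+\lambda$.

The ratio need not tend to 1, even in simple cases. For the histogram of the exponential density, $B_p=h\theta(1-\theta)+O(h^2)$, where $\theta$ is the fractional part of $\tau/h$. At tuned steps the ratio is then $\frac12+3\theta(1-\theta)+o(1)$. We now show that the values $1\pm\lambda$ are reached, at a fixed origin and at the exact minimizers of (1).

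**Theorem 4.** *Within the framework of Theorem 3, let $0\le r<L$. Let $\mathcal X_r$ be the complete metric space of densities in $H^r$, with the norm of $\mathbf L^1\cap H^r$. For all $p$ in a dense $G_\delta$ subset of $\mathcal X_r$, and for every choice of minimizers $h_N$ of $\bar M$,*
$$\limsup_{N\to\infty}\frac{M(h_N,0)}{\bar M(h_N)}=1+\lambda,\qquad1-\lambda'\le\liminf_{N\to\infty}\frac{M(h_N,0)}{\bar M(h_N)}\le1-\lambda.$$
*For the same densities, $B_p(h,0)/\bar B_p(h)$ has upper limit $2$ and lower limit $0$ as $h\to0$.*

*Proof:* We perturb a smooth density by a multiple of its own leading approximation error.

*The perturbation.* Band-limited densities $g$ such that $|g^{(L)}|\le C_g\,g$ are dense in $\mathcal X_r$. To see this, convolve any density with a narrow Fejér kernel and a narrow Cauchy kernel. Fix such a $g$, an integer $J\ge1$ and a real $c$ with $c^2<n+1$. Define
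$$g^h(x)=g(x)+c\,h^Lg^{(L)}(x)\sum_{0<|k|\le J}\frac{e^{2\pi ikx/h}}{(2\pi ik)^L}.$$
For small $h$, this is a density whose $2J+1$ components have disjoint spectra. It tends to $g$ in $\mathcal X_r$ as $h\to0$, because $r<L$. Put
$$b_k=\frac{k^{-n}}{2\zeta(n)},\qquad b=\sum_{0<|k|\le J}b_k,\qquad e_h=2\zeta(n)\Big(\frac h{2\pi}\Big)^n\|g^{(L)}\|^2.$$
The kernel $E$ is analytic, and $E(\omega)\sim2\zeta(n)(\omega/2\pi)^n$ at 0. Hence, as $h\to0$,
$$\bar B_{g^h}(th)/e_h\to t^n+c^2\sum_{0<|k|\le J}b_kE(2\pi kt),\tag{13}$$
locally uniformly in $t>0$, together with two derivatives.

The fiber of $g^h$ at step $h$ is $\hat g(\xi/h)$ times the vector with entries 1 at $k=0$, $c(\xi/2\pi k)^L$ for $0<|k|\le J$, and 0 elsewhere. The vector $u$ is proportional to $((\xi/\omega_k)^L)_k$. The difference between these two vectors has zero entry at $k=0$, so its component along $u$ is only $O(\xi^n)$. Therefore
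$$B_{g^h}(h,0)/e_h\to1-2cb+c^2b.\tag{14}$$

*The limiting risk.* We claim that
$$\Phi(t)=t^n+\frac nt+c^2\sum_{0<|k|\le J}b_kE(2\pi kt)$$
has its unique minimum at $t=1$, with $\Phi''(1)>0$. Let
$$\psi_n(t)=\frac{t^n+n/t}{n+1}-1=\frac1t\int_1^t(x^n-1)\,dx,$$
which is nondecreasing in $n$. It suffices to show that
$$\sum_{k\ne0}b_k\,a(2\pi kt)\le\psi_n(t),\tag{15}$$
for then $\Phi(t)-\Phi(1)\ge(n+1-c^2)\psi_n(t)$. Let $d=|1-t|/t$.

For $n=2$, the Fourier series of the fourth Bernoulli polynomial shows that the left side of (15) is $\{t\}^2(1-\{t\})^2/t^2$, where $\{t\}$ is the fractional part. This is at most $d^2\min(1,t^2)\le d^2t(t+2)/3=\psi_2(t)$.

For $n\ge4$, keeping two terms in the denominator of $a$ gives $a(2\pi kt)\le d^n/(1+d^n)$. If $t\ge\frac12$, then $d\le1$ and
$$\frac{d^n}{1+d^n}\le\frac{d^2}2\le\frac{d^2\,t\,(t^3+2t^2+3t+4)}5=\psi_4(t)\le\psi_n(t).$$
If $t<\frac12$, then $y=n(d-1)>0$ and
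$$\frac1{1+d^n}\ge\frac1{1+e^y}\ge\max\Big(0,\frac{2-y}4\Big)\ge\frac{2-y}{n+1}\ge1-\psi_n(t).$$
Since $\sum_{k\ne0}b_k=1$, this proves (15).

*The sample size.* Define $N^*$ by $(N^*+1)h^2\bar B_{g^h}'(h)=1$, where the derivative is in the step, with $g^h$ held fixed. Take $N=\lfloor N^*\rfloor$ and $p=g^h$. By (13) and $E'(2\pi k)=0$, we have $1/(Nh)\sim ne_h$. Consequently $\Gamma(th)/e_h\to\Phi(t)$ locally in $C^2$. Its derivative at $t=1$ is $O(1/N)$, by the choice of $N$.

The bounds $\Gamma(th)\ge1/(Nth)$ and $\Gamma(th)\ge\bar B_g(th)$, with $E(\omega)\asymp\min(1,\omega^n)$, confine the minimizing $t$ to a fixed compact subset of $(0,\infty)$. By the claim, every minimizer $h'$ of $\bar M$ thus satisfies $h'/h=1+O(1/N)$, so that $1/h'-1/h\to0$.

Dominated convergence now gives $\|g^h-g^{h'}\|=o(h^L)$. Therefore (14) also holds for $B_{g^h}(h',0)$. In addition, $\varepsilon_{g^h}(h')\to0$ because $g^h\to g$ in $\mathbf L^1$, so $V(h',0)\sim ne_h$. Altogether, uniformly over the minimizers,
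$$\frac{M(h',0)}{\bar M(h')}\to1-\frac{2cb}{n+1+c^2b}.\tag{16}$$
The right side tends to $1\mp\lambda$ as $J\to\infty$ and $c\to\pm\sqrt{n+1}$.

*A single density.* Let $U_m^\pm$ be the set of $p\in\mathcal X_r$ for which, for some $N\ge m$, every minimizer $h$ of $\bar M$ satisfies
$$\pm\big(M(h,0)/\bar M(h)-1\big)>\lambda-1/m.$$
These sets are dense by (16).

They are also open. For fixed $N$, the ratio is jointly continuous in $(p,h)$, and by (11) $\bar M(h)$ is continuous in $p$ uniformly in $h$. Furthermore, $\min\bar M$ lies strictly below the limits of $\bar M$ at $0$ and $\infty$. The minimizers for densities near $p$ are therefore near the compact set of minimizers for $p$.

Likewise, by (13) and (14) with $c=\mp1$, the densities for which $B_p(h,0)/\bar B_p(h)>2-1/m$, respectively $<1/m$, for some $h<1/m$ form open dense sets. Baire's theorem, combined with Theorems 1 and 3, completes the proof. □

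Letting $N\to\infty$ at fixed $h$ shows that, for every spline order, the constant 2 is optimal in both parts of Theorem 1.

The restriction $r<L$ cannot be removed. If $p\in H^L$, split it into a band-limited part and a remainder that is small in $H^L$. The first part has $B=\bar B$ for small $h$, and Theorem 1 controls the second. This recovers the known fact that $B_p/\bar B_p\to1$.

Tuned steps depend on the unknown density. When $p$ is bounded, they can be found from a vanishing fraction of additional data, by the cross-validation method of [13, 14] applied to (1). Let $\hat\chi=a$ and $\chi_h=h^{-1}\chi(\cdot/h)$.

**Corollary 1.** *Within the framework of Theorem 3, let $p$ be bounded, and let $y_1,\dots,y_m$ be $m=\lceil N/\log N\rceil$ further independent samples. Let $\hat h$ minimize*
$$\frac1{Nh}-\frac1{m(m-1)}\sum_{i\ne j}\chi_h(y_i-y_j)$$
*over the steps $h=e^{-k/\log N}$, with $k$ an integer in $[0,\log^2N]$. For every $\epsilon>0$, with probability tending to 1, the risk conditional on the $y_i$ satisfies*
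$$1-\lambda'-\epsilon\le\frac{M(\hat h,\tau)}{\min_h\bar M(h)}\le1+\lambda+\epsilon\qquad\text{for all }\tau.$$

*Proof:* Let $\Psi(h)=\bar B_p(h)+1/(Nh)$. We have $\inf\Psi\ge c_pN^{-n/(n+1)}$ for some $c_p>0$, and $|\bar M-\Psi|\le\|p\|^2/N$. Thus $\bar M/\Psi\to1$ uniformly in $h$.

Add to the criterion the quantity $\frac2m\sum_ip(y_i)-\|p\|^2$, which does not depend on $h$. The result has mean $\Psi(h)$. Up to a constant, it is the U-statistic with kernel $p(y)+p(y')-\chi_h(y-y')$. Since $\|p-\chi_h*p\|^2\le\bar B_p(h)$, Hoeffding's variance formula bounds its variance by
$$C\Big(\frac{\bar B_p(h)}m+\frac1{m^2h}\Big)\le C\,\Psi(h)\,\frac{\log^2N}N .$$
By Chebyshev's inequality and a union bound, its ratio to $\Psi(h)$ tends to 1 in probability, uniformly over the grid.

For large $N$, the minimum of $\Psi$ is reached in $[1/N,1]$. By (5), $\log\Psi$ is Lipschitz in $\log h$, uniformly in $N$. Hence $\bar M(\hat h)/\min\bar M\to1$ in probability. The conclusion follows because Theorem 3(c) holds for every tuned sequence. □

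## 4. CONCLUSION

We have shown that the shift-averaged formula (1) controls the risk at each individual grid origin, with no smoothness assumption on the square-integrable density. For spline projections of order $L\ge2$ at tuned steps, its worst asymptotic relative error is exactly $1/\sqrt{2L+1}$, in both directions. For the histogram, the best upper constant is $1+1/\sqrt3$, and the best lower constant lies between $0.4223$ and $1-1/\sqrt3=0.42264\ldots$. We have not determined this last constant exactly, nor the best constants of Theorem 2 for other generators.
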